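\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bf\large Consistency of the PULSE criterion: an elementary proof}\\[0.4cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper revisits the PULSE criterion of Zhao, Zhu and Zhu, which detects multiple changes in the mean through a ridge ratio of doubly averaged moving sums. We give a short, self-contained proof that it consistently estimates the number and the locations of the changes, whether that number is known, fixed or divergent. Probability enters once, in a bound for the moving sums of the errors. The rest is deterministic: a comparison of neighbouring indices shows that each change produces exactly one interval below the threshold, and one further inequality locates the minimizer. No Gaussian approximation and no uniform convergence of the ratio are needed. The proof also gives a rate and covers weak signals. The original statement leaves its assumption on the tails of the errors implicit; we work under a condition weaker than a finite fourth moment and show that the statement is false whenever this condition fails.
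\end{abstract}

\section{Introduction}

Finding the times at which the mean of a sequence changes is a problem that goes back at least to \citet{page}. One family of methods treats it as model selection; see \citet{yao}, \citet{yaoau} and \citet{hl}. Another is built on test statistics. It includes binary segmentation \citep{vostrikova,wbs} and the moving sum (MOSUM) procedures of \citet{bauer}, \citet{chu} and \citet{ek}.

\citet{zzz}, henceforth ZZZ, introduced a MOSUM-based method called the PULSE criterion. It averages the MOSUM statistic a second time, forms a ridge ratio $T_n$ of two shifted copies, and reports one change point for each interval on which $T_n<1/2$. Their main result, Theorem~2.1, asserts that the resulting number and locations are consistent. (The journal version is \citet{zzz23}; our numbering and comparisons refer to the arXiv version.) Their proof has four stages. The noise is coupled to a Gaussian process by the strong invariance principle of \citet{wu}. The population ratio is computed piece by piece. The sample ratio is shown to converge to it uniformly on sublevel sets. Finally, differences of ratios are expanded on each side of each minimizer.

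The count is the delicate part. The set $\{T_n<1/2\}$ may lie between two population sublevel sets, as in Lemma~2 of ZZZ, and still break into several intervals near a crossing of the threshold. Other procedures have a safeguard against this. \citet{ek} discard short intervals, and \citet{huang}, who develop ridge ratios for tensor data, delete spurious crossings. The criterion of ZZZ has no such step, so fragmentation must be ruled out by proof.

In this paper we prove the theorem, for the unmodified criterion, from one observation. Let $\alpha_n$ be the window and $c_n$ the ridge. If the noise in the MOSUM statistic is at most $\delta$, then after the second averaging it is still at most $\delta$ \emph{and it changes by at most $2\delta/\alpha_n$ per step}. Wherever the threshold can be crossed, the signal changes by at least about $c_n/\alpha_n$ per step. So when $\delta$ is small compared with $c_n$, one can walk from any index with $T_n<1/2$ to a population minimizer without leaving the set. This gives the count. Comparing the minimum of $T_n$ with its value at that one point gives the location.

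Several ingredients are borrowed. Arguing deterministically on one event of high probability is standard in this field; see \citet{wbs} and \citet{ck}. Our noise bound uses the truncated exponential moments of \citet{fn}, although we prove what we need directly. Comparing the slopes of smoothed signal and smoothed noise is close in spirit to the analysis of local extrema under Gaussian noise by \citet{sga} and \citet{chs}. Our contribution is the direct argument of Lemma~\ref{lem:det}, together with the exact tail condition.

Section~2 recalls the criterion and states the theorem. Section~3 treats weak signals, and Section~4 is a brief discussion. The proofs are in the Appendix, whose parts A and B contain the whole proof of the main theorem.

\section{Methodological Development}

\subsection{Notations}

We observe
\[
X_i=\mu_i+\varepsilon_i,\qquad
\mu_i=\mu_1+\sum_{k=1}^K\Delta_k\,\mathbb I\{i\ge z_k\},\qquad 1\le i\le n,
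\]
where $\varepsilon_1,\varepsilon_2,\dots$ have mean zero and $1<z_1<\dots<z_K<n$ are the change points. Put $z_0=0$, $z_{K+1}=n$, $\beta_k=|\Delta_k|>0$, and
\[
\alpha^*=\min_{0\le k\le K}(z_{k+1}-z_k),\qquad \nu=\min_{1\le k\le K}\beta_k .
\]
The quantities $K$, $z_k$ and $\Delta_k$ may depend on $n$. In this section the changes do not vanish, that is, $\liminf_n\nu>0$. As in ZZZ, vanishing changes are left to Section~3. We place no upper bound on the $\beta_k$.

\subsection{Criterion Construction}

The construction is that of ZZZ. It uses a ridge $c_n>0$ and a window $\alpha_n$, which is even so that $3\alpha_n/2$ is an integer.

\emph{The two averages.} With $\hat S(i)=\sum_{j=i}^{i+\alpha_n-1}X_j$, let
\begin{equation}\label{eq:D}
D_n(i)=\frac{\hat S(i)-\hat S(i-\alpha_n)}{\alpha_n},\qquad
\tilde D_n(i)=\frac1{\alpha_n}\sum_{j=i}^{i+\alpha_n-1}D_n(j).
\end{equation}
Their expectations are denoted by $D(i)$ and $\tilde D(i)$.

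\emph{Objective function.} For $\alpha_n<i\le n-\frac72\alpha_n$, let
\[
T_n(i)=\frac{|\tilde D_n(i)|+c_n}{|\tilde D_n(i+\frac32\alpha_n)|+c_n}.
\]

\emph{Criterion.} Split $\{i:T_n(i)<1/2\}$ into maximal intervals of consecutive integers, and let $\hat K$ be their number. Define $\hat z_k$ by letting $\hat z_k-2\alpha_n$ be any minimizer of $T_n$ on the $k$th interval from the left. If $K$ is known, the same estimators are used when $\hat K=K$, and any rule may be used otherwise.

\begin{theo}[Theorem 2.1 of ZZZ]\label{thm:main}
Let the errors be independent and identically distributed, with
\begin{equation}\label{eq:tail}
\Pr\{|\varepsilon_1|>x\}=O\big(x^{-4}(\log x)^6\big)\quad\text{as }x\to\infty .
\end{equation}
Suppose that $c_n\to0$ and
\begin{equation}\label{eq:tuning}
\frac{c_n}{\sqrt{(\log n)/\alpha_n}}\to\infty,\qquad
\frac{n^{1/4}\log n}{\sqrt{\alpha_n}}\to0,\qquad
\frac{\alpha^*}{\alpha_n}\to\infty .
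\end{equation}
Then, for every $\epsilon>0$,
\begin{equation}\label{eq:claim}
\Pr\Big\{\hat K=K\ \text{ and }\ \max_{1\le k\le K}\frac{|\hat z_k-z_k|}{\alpha_n}<\epsilon\Big\}\to1
\end{equation}
in each of the following cases: (1) $K$ is known; (2) $K$ is fixed and unknown; (3) $K$ is divergent and unknown.
\end{theo}

\begin{remark}
ZZZ also assume $\alpha^*/(n^{1/2}(\log n)^2)\to\infty$, which follows from \eqref{eq:tuning}, and in case~(3) that $n/(\alpha^*K)\to\infty$, which we do not need. Their definition of $D_n(i)$ is printed with $\hat S(i)-\hat S(i+\alpha_n)$. However, their formula (2.5), their piecewise formulas for $|\tilde D|$ and the population ratio, and their offset $2\alpha_n$ correspond to the centred difference in \eqref{eq:D}. The printed indexing only translates $T_n$ by $\alpha_n$. With it the offset must be $3\alpha_n$, and the estimators are then the same.
\end{remark}

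\begin{remark}
The statement in ZZZ names no tail condition, but its proof needs one for the strong approximation. By Markov's inequality, \eqref{eq:tail} holds if $E\varepsilon_1^4<\infty$. The next result, which is not used in the proof of Theorem~\ref{thm:main}, shows that \eqref{eq:tail} costs no generality: it holds for every error distribution for which the original statement is true.
\end{remark}

\begin{prop}\label{prop:sharp}
Let the errors be independent and identically distributed with mean zero, and suppose that \eqref{eq:tail} fails. Consider a single change of size one at $\lfloor n/2\rfloor$. Then there are $\alpha_n$ and $c_n\to0$ satisfying \eqref{eq:tuning} for which \eqref{eq:claim} fails with $\epsilon=1$.
\end{prop}

\section{Weak signals case}

The proof uses the sizes of the changes only through a comparison with the ridge. It therefore allows $\nu\to0$, and it gives a rate.

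\begin{theo}\label{thm:weak}
Let the errors be as in Theorem~\ref{thm:main}, and let the first two conditions in \eqref{eq:tuning} hold. Suppose that $\alpha^*\ge5\alpha_n$ and $\nu\ge8c_n$ for large $n$. Then there is a constant $C$, depending only on the error distribution, such that for any sequence $K$,
\[
\Pr\Big\{\hat K=K\ \text{ and }\ \max_{1\le k\le K}|\hat z_k-z_k|\le
1+C\alpha_n\Big(\frac{\log n}{\alpha_nc_n^2}\Big)^{1/4}\Big\}\to1 .
\]
\end{theo}

With a suitable ridge, this covers any $\nu$ of larger order than $\sqrt{(\log n)/\alpha_n}$. In particular, it covers the logarithmically small changes in Theorem~3.1 of ZZZ, provided that $c_n\le\nu/8$. Some such proviso is necessary; see Remark~\ref{rem:ridge}.

\section{Discussion}

ZZZ introduced the second averaging to reduce the oscillation of the objective function. The proof shows precisely what it achieves: it bounds the increments of the noise, and this makes a rule for merging or deleting intervals unnecessary.

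Lemma~\ref{lem:det} involves no probability. Consistency therefore extends to any errors, dependent or not, whose moving averages of length $\alpha_n$ are uniformly $o_p(c_n)$. We do not claim that the rate in Theorem~\ref{thm:weak} is optimal. Nor do we treat the separate criterion of ZZZ for variances, whose difference statistic is not linear in the data.

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, write $a=\alpha_n$, $c=c_n$, $h=3a/2$ and
\[
\delta=\frac2a\max_{1\le i\le n-a+1}\Big|\sum_{j=i}^{i+a-1}\varepsilon_j\Big| .
\]

\subsection{Appendix A: Two lemmas}

\begin{lemma}\label{lem:noise}
Let the errors be as in Theorem~\ref{thm:main}, and let $n^{1/4}(\log n)/\sqrt a\to0$. Then $v=E\varepsilon_1^2+E|\varepsilon_1|^3$ is finite, and
$\Pr\{\delta>2(v+2)\sqrt{(\log n)/a}\}\to0$.
\end{lemma}

\begin{proof}
The finiteness of $v$ follows from \eqref{eq:tail}. Let $\lambda=\sqrt{(\log n)/a}$, which tends to zero, and let $L=\lambda^{-1}\log(1/\lambda)$. Take $n$ so large that $\lambda<1$. By \eqref{eq:tail},
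\[
\Pr\Big\{\max_{j\le n}|\varepsilon_j|>L\Big\}
=O\big(n\lambda^4\log^2(1/\lambda)\big)=O\big(n(\log n)^4/a^2\big)\to0 .
\]
For every real $x$,
\[
e^{\lambda x}\,\mathbb I\{x\le L\}\le1+\lambda x+\lambda^2(x^2+|x|^3).
\]
For $x\le L$ this follows from Taylor's formula, because $e^{\lambda L}=1/\lambda$. For $x>L$ the right side is positive. Hence $E[e^{\lambda\varepsilon_1}\mathbb I\{\varepsilon_1\le L\}]\le e^{v\lambda^2}$, and Markov's inequality and independence give
\[
\Pr\Big\{\sum_{j=i}^{i+a-1}\varepsilon_j>(v+2)a\lambda,\ \max_{j\le n}|\varepsilon_j|\le L\Big\}
\le e^{-(v+2)a\lambda^2}e^{va\lambda^2}=n^{-2}.
\]
The same bound holds for the $-\varepsilon_j$. Summing over the two signs and at most $n$ values of $i$ finishes the proof.
\end{proof}

Before the second lemma we describe the noise and the signal in $\tilde D_n$. We have $|D_n-D|\le\delta$, and $R=\tilde D_n-\tilde D$ is a moving average of $a$ values of $D_n-D$. Therefore
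\begin{equation}\label{eq:noise}
|R(i)|\le\delta,\qquad |R(i+1)-R(i)|\le2\delta/a .
\end{equation}
A unit step at $z$ contributes $\Lambda(i-z)$ to $D(i)$, where $\Lambda(j)=\max\{1-|j|/a,0\}$. By linearity,
\begin{equation}\label{eq:signal}
\tilde D(i)=\sum_{k=1}^K\Delta_k\,g(i-z_k+a/2),\qquad
g(s)=\frac1a\sum_{j=s-a/2}^{s+a/2-1}\Lambda(j).
\end{equation}
Call an integer $s$ \emph{central} if the last sum includes $j=0$, that is, if $-a/2<s\le a/2$. For $s\ne0$, let $s'$ be the neighbour of $s$ that is nearer to $0$. For $a\ge4$ we have:
\begin{itemize}
\item[(i)] if $s$ is central, then $g(s)=\frac34-s(s-1)/a^2\ge\frac12$;
\item[(ii)] if $s$ is not central, then $g(s)<\frac12$ and $g(s')\ge(1+1/a)\,g(s)$;
\item[(iii)] $g(s)=0$ for $|s|\ge h$, $g$ is nondecreasing on $s\le0$, and $\frac1{16}\le g(-a)\le\frac18$.
\end{itemize}
For (i), note that $g(0)=3/4$ and that, for $|s|\le a/2$,
\[
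g(s+1)-g(s)=\{\Lambda(s+a/2)-\Lambda(s-a/2)\}/a=-2s/a^2 .
\]
In (ii) the sum runs over one side of $0$, so $g(s)\le a^{-1}\sum_{j\ge1}\Lambda(j)<1/2$. Passing from $s$ to $s'$ removes a zero term and adds a term at least as large as all the others, hence at least their mean $g(s)$. In (iii), the support is read off from \eqref{eq:signal}, the monotonicity follows from (i) and (ii), and $g(-a)=a^{-2}\sum_{m=1}^{a/2-1}m=(a-2)/(8a)$.

\begin{lemma}\label{lem:det}
Let $a\ge4$ and $\alpha^*\ge5a$. Whenever $8\delta\le c\le\nu/8$, we have
\[
\hat K=K\qquad\text{and}\qquad\max_{1\le k\le K}|\hat z_k-z_k|\le1+a\sqrt{2\delta/c}.
\]
\end{lemma}

\begin{proof}
Clearing the denominator shows that
\begin{equation}\label{eq:linear}
T_n(i)<\tfrac12\iff|\tilde D_n(i+h)|-2|\tilde D_n(i)|>c .
\end{equation}

\textbf{Step 1: reduction to one change.}
If $T_n(i)<1/2$, then $|\tilde D(i+h)|>c-\delta>0$. By \eqref{eq:signal} and (iii), $i$ then lies in one of the blocks $\{z_k-2a+s:|s|<h\}$. Since $\alpha^*\ge5a$, these blocks lie in the domain of $T_n$ and are separated by gaps. For the same reason, only the $k$th change contributes to $\tilde D(i)$ and $\tilde D(i+h)$ when $i$ is in the $k$th block. So we may treat each block separately.

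Fix $k$ and write $\beta=\beta_k$. Changing the sign of the data alters neither $T_n$ nor $\delta$, so assume $\Delta_k>0$. For $-2h<t<h$, put
\[
F(t)=\tilde D_n(z_k-a/2+t)=\beta g(t)+r(t),
\]
where $r$ is a translate of $R$ and satisfies \eqref{eq:noise}. For $|s|<h$,
\[
T_n(z_k-2a+s)=\frac{|F(s-h)|+c}{|F(s)|+c},
\]
and this is below $1/2$ exactly when $H(s):=|F(s)|-2|F(s-h)|>c$.

\textbf{Step 2: the set $\{s:|s|<h,\ H(s)>c\}$ is an interval containing $0$.}
If $s$ is central, then $s-h\le-a$, so (i) and (iii) give
\[
H(s)\ge\beta/2-2\cdot\beta/8-3\delta>c .
\]
Now let $s$ be noncentral with $H(s)>c$. It suffices to show that $H(s')\ge H(s)$, since repeating the step then leads from $s$ to a central index within the set.

We have $\beta g(s)>c-\delta\ge7\delta$, so $F(s)>0$. By (ii) and \eqref{eq:noise},
\[
|F(s')|-|F(s)|\ge F(s')-F(s)\ge\frac{\beta g(s)-2\delta}{a}\ge\frac{5\delta}{a}.
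\]
On the other hand,
\[
|F(s'-h)|-|F(s-h)|\le|r(s'-h)-r(s-h)|\le\frac{2\delta}{a}.
\]
Indeed, if $s<0$, then $g$ vanishes at both arguments. If $s>0$, then $-a\le s'-h<s-h<0$, and (iii) gives $\delta\le\beta/16\le\beta g(s'-h)\le\beta g(s-h)$; thus both values of $F$ are nonnegative, and the step does not increase the signal. Together the two displays yield $H(s')\ge H(s)$.

Each block therefore contains exactly one interval of the criterion, and $\hat K=K$.

\textbf{Step 3: the minimizer.}
Let $\hat s=\hat z_k-z_k$ and $\eta=\delta/c\le1/8$. The interval contains $s=0$, where $g(0)=3/4$ and $g(-h)=0$. Hence
\[
\frac{c}{\beta g(\hat s)+c+\delta}\le T_n(z_k-2a+\hat s)\le T_n(z_k-2a)
\le\frac{c+\delta}{\frac34\beta+c-\delta}.
\]
Thus $\frac34\beta+c-\delta\le(1+\eta)(\beta g(\hat s)+c+\delta)$. Since $g\le1$, this gives
\[
\beta\big(\tfrac34-g(\hat s)\big)\le2\delta+\eta(\beta+c+\delta)\le\eta(\beta+4c)\le2\eta\beta .
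\]
In particular $g(\hat s)\ge1/2$, so $\hat s$ is central by (ii). Then (i) gives $\hat s(\hat s-1)\le2\eta a^2$, whence $|\hat s|\le1+a\sqrt{2\eta}$.
\end{proof}

\subsection{Appendix B: Proof of Theorems \ref{thm:main} and \ref{thm:weak}}

Under the assumptions of either theorem, $a\to\infty$, and $\alpha^*\ge5a$ and $c\le\nu/8$ for large $n$. By Lemma~\ref{lem:noise}, with probability tending to one,
\[
\frac\delta c\le\eta_n:=\frac{2(v+2)}{c}\sqrt{\frac{\log n}{a}},
\]
and $\eta_n\to0$ by the first condition in \eqref{eq:tuning}. On this event, for large $n$, Lemma~\ref{lem:det} gives $\hat K=K$ and
\[
\max_{1\le k\le K}\frac{|\hat z_k-z_k|}{a}\le\frac1a+\sqrt{2\eta_n}\to0 .
\]
Neither the event nor the bound involves $K$. This proves all three cases of Theorem~\ref{thm:main}, and Theorem~\ref{thm:weak} with $C=2\sqrt{v+2}$. \qed

\begin{remark}\label{rem:ridge}
The ridge must not exceed the changes. If $\alpha^*\ge5a$, $\delta\le c/8$ and all $\beta_k\le c$, then $|\tilde D_n|\le\frac34c+\delta<c$ everywhere, and $\hat K=0$ by \eqref{eq:linear}.
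\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also holds with any fixed threshold $\tau\in(0,1)$ in place of $1/2$. The condition $T_n<\tau$ reads $|F(s)|-\tau^{-1}|F(s-h)|>(\tau^{-1}-1)c$, and on the event above $\delta=o(c)$ and $c=o(\nu)$. Only Step~2 needs a change: start it from the indices $|s|\le m=\lfloor\tau a/2\rfloor$. These satisfy the condition, because $g(s)\ge1/2$ and $g(s-h)\le g(m-h)=m(m-1)/(2a^2)\to\tau^2/8$. For $|s|>m$, (i) and (ii) give $g(s')-g(s)\ge2m\,g(s)/a^2$. So if $s$ satisfies the condition, the step raises $|F(s)|$ by at least a constant multiple of $c/a$. As before, it raises $|F(s-h)|$ by at most $2\delta/a$, since $\beta g(m-h)\ge\delta$ for large $n$.
\end{remark}

\subsection{Appendix C: Proof of Proposition \ref{prop:sharp}}

We show that one large error creates a false detection. This is the familiar single big jump effect; compare \citet{mr}.

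\textbf{Step 1: choice of the parameters.}
Since \eqref{eq:tail} fails, $p(x)=\Pr\{|\varepsilon_1|\ge x\}$ is positive for all $x\ge0$. Put $b(t)=t^{1/4}(\log(et))^{3/2}$ for $t\ge1$, and $\rho(x)=x/b(1/p(x))$. If $\rho$ were bounded, we would have $p(x)=O(x^{-4}\log^6(e/p(x)))$. This implies \eqref{eq:tail}, because either $p(x)\le x^{-4}$ or $\log(e/p(x))\le1+4\log x$. So $\rho$ is unbounded.

As $\rho(x)\le x$, there is a sequence of values $x\to\infty$ along which $\rho:=\rho(x)\to\infty$ and $\rho(y)\le2\rho$ for all $y\le x$. Since $\Pr\{p(|\varepsilon_1|)\le u\}\le u$ and $b$ is increasing,
\begin{equation}\label{eq:trunc}
E\big[\varepsilon_1^2\,\mathbb I\{|\varepsilon_1|<x\}\big]
\le4\rho^2\int_0^1b(1/u)^2\,du=O(\rho^2).
\end{equation}
We work along the sample sizes $n=\lceil1/p(x)\rceil$, which we may assume strictly increasing; for other $n$, use any sequences satisfying the assumptions. Then $x\sim\rho\,n^{1/4}(\log n)^{3/2}$. Let $\omega=\min\{\rho,\log n\}^{1/2}$, choose an even $a\sim\omega n^{1/2}(\log n)^2$, and set $c=\omega\sqrt{(\log n)/a}$. Then $c\to0$, \eqref{eq:tuning} holds, and
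\begin{equation}\label{eq:small}
ac=o(x),\qquad a\rho^2=o(x^2).
\end{equation}

\textbf{Step 2: a false detection.}
For $n/8\le j\le n/4$, let $A_j$ be the event that $j$ is the only index in $\{1,\dots,n\}$ with $|\varepsilon_j|\ge x$. These events are disjoint, and their total probability tends to $1/(8e)$.

Put $i=j-h-a+1$. Each of $a\tilde D_n(i)$ and $a\tilde D_n(i+h)$ is a linear combination of at most $3a$ errors, with coefficients in $[-1,1]$ that sum to zero. The coefficient of $\varepsilon_j$ is $0$ in the first and $1$ in the second. Given $A_j$, the other errors are independent and identically distributed, with second moment $O(\rho^2)$ by \eqref{eq:trunc}. Hence $a\tilde D_n(i)$ and $a\tilde D_n(i+h)-\varepsilon_j$ have conditional second moments $O(a\rho^2)$. By Chebyshev's inequality, \eqref{eq:small} and \eqref{eq:linear}, we get $\Pr\{T_n(i)<1/2\mid A_j\}\to1$ uniformly in $j$. So with probability at least $1/(8e)-o(1)$, some $i\le n/4$ has $T_n(i)<1/2$.

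If in addition $\hat K=1$ and $|\hat z_1-z_1|<a$, then for large $n$ we have $T_n<1/2$ throughout $[n/4,n/3]$. The values of $|\tilde D_n|$ on a fixed grid of spacing $2h=3a$ in that range are then strictly increasing. These values are independent and identically distributed, and their number tends to infinity, so this has probability $o(1)$. Therefore \eqref{eq:claim} fails. \qed

\begin{thebibliography}{99}

\bibitem[Bauer and Hackl(1980)]{bauer}
Bauer, P. and Hackl, P. (1980) ``An extension of the MOSUM technique for quality control.'' \emph{Technometrics}, \textbf{22}, 1--7.

\bibitem[Cheng et al.(2020)]{chs}
Cheng, D., He, Z. and Schwartzman, A. (2020) ``Multiple testing of local extrema for detection of change points.'' \emph{Electronic Journal of Statistics}, \textbf{14}, 3705--3729.

\bibitem[Cho and Kirch(2019)]{ck}
Cho, H. and Kirch, C. (2019) ``Two-stage data segmentation permitting multiscale change points, heavy tails and dependence.'' arXiv:1910.12486.

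\bibitem[Chu et al.(1995)]{chu}
Chu, C.-S. J., Hornik, K. and Kuan, C.-M. (1995) ``MOSUM tests for parameter constancy.'' \emph{Biometrika}, \textbf{82}, 603--617.

\bibitem[Eichinger and Kirch(2018)]{ek}
Eichinger, B. and Kirch, C. (2018) ``A MOSUM procedure for the estimation of multiple random change points.'' \emph{Bernoulli}, \textbf{24}, 526--564.

\bibitem[Fryzlewicz(2014)]{wbs}
Fryzlewicz, P. (2014) ``Wild binary segmentation for multiple change-point detection.'' \emph{Annals of Statistics}, \textbf{42}, 2243--2281.

\bibitem[Fuk and Nagaev(1971)]{fn}
Fuk, D. Kh. and Nagaev, S. V. (1971) ``Probability inequalities for sums of independent random variables.'' \emph{Theory of Probability and Its Applications}, \textbf{16}, 643--660.

\bibitem[Harchaoui and L\'evy-Leduc(2010)]{hl}
Harchaoui, Z. and L\'evy-Leduc, C. (2010) ``Multiple change-point estimation with a total variation penalty.'' \emph{Journal of the American Statistical Association}, \textbf{105}, 1480--1493.

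\bibitem[Huang et al.(2022)]{huang}
Huang, J., Wang, J., Zhu, L. and Zhu, X. (2022) ``Multiple change point detection in tensors.'' arXiv:2206.13004.

\bibitem[Mikosch and Ra\v{c}kauskas(2010)]{mr}
Mikosch, T. and Ra\v{c}kauskas, A. (2010) ``The limit distribution of the maximum increment of a random walk with regularly varying jump size distribution.'' \emph{Bernoulli}, \textbf{16}, 1016--1038.

\bibitem[Page(1954)]{page}
Page, E. S. (1954) ``Continuous inspection schemes.'' \emph{Biometrika}, \textbf{41}, 100--115.

\bibitem[Schwartzman et al.(2011)]{sga}
Schwartzman, A., Gavrilov, Y. and Adler, R. J. (2011) ``Multiple testing of local maxima for detection of peaks in 1D.'' \emph{Annals of Statistics}, \textbf{39}, 3290--3319.

\bibitem[Vostrikova(1981)]{vostrikova}
Vostrikova, L. J. (1981) ``Detecting disorder in multidimensional random processes.'' \emph{Soviet Mathematics Doklady}, \textbf{24}, 55--59.

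\bibitem[Wu(2007)]{wu}
Wu, W. B. (2007) ``Strong invariance principles for dependent random variables.'' \emph{Annals of Probability}, \textbf{35}, 2294--2320.

\bibitem[Yao(1988)]{yao}
Yao, Y.-C. (1988) ``Estimating the number of change-points via Schwarz' criterion.'' \emph{Statistics and Probability Letters}, \textbf{6}, 181--189.

\bibitem[Yao and Au(1989)]{yaoau}
Yao, Y.-C. and Au, S. T. (1989) ``Least-squares estimation of a step function.'' \emph{Sankhy\=a Series A}, \textbf{51}, 370--381.

\bibitem[Zhao et al.(2020)]{zzz}
Zhao, W., Zhu, X. and Zhu, L. (2020) ``Detecting multiple change points: a PULSE criterion.'' arXiv:2003.01280.

\bibitem[Zhao et al.(2023)]{zzz23}
Zhao, W., Zhu, X. and Zhu, L. (2023) ``Detecting multiple change points: the PULSE criterion.'' \emph{Statistica Sinica}, \textbf{33}, 431--451.

\end{thebibliography}

\end{document}
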